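# A One-Pass Pointwise Oracle Estimator with Nearly Minimal Memory for Additive Regression with a Hölder Design Density

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how much memory a single pass through the data requires if one component of an additive regression is to be estimated at an interior point as well as by an oracle who knows the others. The dimension is fixed and the conditional variance is bounded. The target component has Hölder smoothness $q$, the others have smoothness $0<\beta\le q$, and the design density is bounded below and has smoothness $\gamma>0$, where $\beta+\gamma>q/(2q+1)$. First, we construct a randomized estimator that is equivalent in probability to the oracle and, up to logarithms, uses $n$ operations and $n^\mu$ bits. The exponent $\mu$ is explicit and has five regimes. It vanishes under the conditions of the oracle theorem of Kim, Linton, and Hengartner. Second, we prove that no smaller exponent is possible, even for attaining only the oracle's rate. Third, under slightly stronger conditions, we obtain bootstrap confidence intervals from the same pass.

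**Key Words:** Backfitting; Data streams; Local polynomials; Memory lower bounds.

## 1. INTRODUCTION

Additive models let the effect of each of several covariates be estimated with one-dimensional precision. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ has density $p$ on $[0,1]^d$, $d\ge2$, and

$$E(Y|X=x)=m(x)=c+m_1(x_1)+\cdots+m_d(x_d),\qquad Em_j(X_j)=0. \tag{1.1}$$

Suppose that $m_1$ has smoothness $q$, and put $\theta=1/(2q+1)$ and $\rho_n=n^{-q\theta}$. The *oracle estimator* $\widehat m_1^{\rm oracle}(x_1)$ is the local polynomial regression of $Y_i-c-\sum_{j\ge2}m_j(X_{ji})$ on $X_{1i}$, with bandwidth $h=a_on^{-\theta}$. Its error is $O_p(\rho_n)$. Building on Linton (1997), Kim, Linton, and Hengartner (1999, Theorem 2) gave a feasible estimator within $o_p(\rho_n)$ of it. They required $q\ge(d-1)/2$ continuous derivatives of both $m$ and $p$. Their method stores the sample and fits the whole curve in $O(n^2h_o)$ operations, where $h_o$ is a pilot bandwidth.

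The statistical conditions have since been relaxed. Mammen, Linton, and Nielsen (1999) removed the link between smoothness and dimension. Horowitz, Klemelä, and Mammen (2006) and Wang and Yang (2007) allowed Lipschitz nuisance components. Wahl (2014) treated much rougher ones under integrated loss, and showed that the nuisance bias is a product of two approximation errors, one for the components and one for the design. Gregory, Mammen, and Wahl (2021) covered sparse high-dimensional models, and Jirak, Meister, and Rohde (2026) studied asymptotic equivalence under a known design.

The closest computational work concerns data streams. Yang, Yao, and Zhao (2024) developed online smooth backfitting, and Chen and Klusowski (2024) obtained optimal rates by stochastic gradient descent. These methods keep a representation of the entire fit. The memory lower bounds of Zhang and Simon (2022) and Quan and Lin (2024) likewise concern an entire curve. At a single point the oracle needs only a few running sums, so any substantial further memory is the price of not knowing the other components.

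We find this price. A *one-pass estimator with $M$ bits* updates a state $D_i=\Phi_i(D_{i-1},X_i,Y_i)\in\{0,1\}^M$ from a fixed $D_0$ and reports a function of $D_n$. The maps are arbitrary measurable functions, and may depend on $n$ and on random numbers independent of the data. Let $\beta$ be the smoothness of $m_2,\dots,m_d$ and $\gamma>0$ that of $p$. Put $s=\beta+\gamma$ and $\kappa=q\theta/s$, suppose that $\kappa<1$, and define

$$\mu=\min(\mu_{\rm occ},\mu_{\rm sam}),\qquad \mu_{\rm occ}=(\kappa-\theta)_+,\qquad \mu_{\rm sam}=\kappa(1-2\beta)_++\{\kappa(1-2\gamma)-\theta\}_+. \tag{1.2}$$

Under the conditions in the Appendix, $n^\mu(\log n)^C$ bits suffice for equivalence to the oracle in probability. If $\mu>0$, then $n^\mu(\log n)^{-C}$ bits do not suffice even for its rate. In particular, when $\beta,\gamma\ge1/2$, polylogarithmic memory is enough in every fixed dimension.

Several ingredients are borrowed. Inverse density weights come from Kim, Linton, and Hengartner (1999). Random sparsification inside a linear iteration follows Lim and Weare (2017), and the division of effort among resolutions follows multilevel Monte Carlo (Heinrich 1998). Our estimates of inverse Gram matrices resemble the expansions of Robins, Li, Tchetgen, and van der Vaart (2008). The least favorable mixtures are of the type used by Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) and Kennedy, Balakrishnan, Robins, and Wasserman (2024). Related resource bounds were proved for uniformity testing by Diakonikolas, Gouleakis, Kane, and Rao (2019), and for correlations by Hadar, Liu, Polyanskiy, and Shayevitz (2019).

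Section 2 constructs a pilot estimator of the nuisance contribution. Section 3 gives the oracle theorem and its converse, and Section 4 treats confidence intervals. Conditions and proofs are collected in the Appendix.

## 2. A ONE-PASS PILOT ESTIMATOR

The oracle uses the nuisance components only through a few weighted sums. We estimate those sums directly.

**Tuning.** Let $Q$ be the least power of two with $Q\ge\log^6n$, and put $\lambda=Q^{4q+2}$. Let $J$ be the least power of two with $J^{\min(\gamma,1)}\ge Q^2\lambda^s$. Let $K$ be the least power of $\lambda$ with $J^\gamma(\lambda/K)^s\le\rho_n/Q$. Put $K_t=K\lambda^{1-t}$ and define $T$ by $K_T=1$. Thus $K$ equals $n^\kappa$ up to logarithms, and $T\le\log n$. Finally, let $S$ be a power of two of order $n^\mu(\log n)^{C_0}$, with $C_0$ sufficiently large.

**Weights.** From the first $n_0=\lceil\sqrt n\rceil$ observations, form a density histogram $\widehat p$ on $J^d$ equal cubes. Clip it to $[1/\Lambda,\Lambda]$, where $\Lambda$ is the bound in the Appendix. Put

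$$w_i=1/\widehat p(X_i),\qquad \pi=p/\widehat p,\qquad \langle f,f'\rangle=\int ff'\pi .$$

Write $m=c_\pi+\sum_jg_j$ with $\langle g_j,1\rangle=0$. From now on sums over $i$ run over $n_0<i\le n$. We estimate $c_\pi$ by $\widehat c=\sum w_iY_i/\sum w_i$.

**Targets.** Fix a polynomial degree $\bar q\ge q-1$, and let

$$\mathbf r(u)=(1,u,\dots,u^{\bar q})^T,\qquad \mathbf r_i=\mathbf r\{(X_{1i}-x_1)/h\},\qquad \psi_i=h^{-1}k\{(X_{1i}-x_1)/h\}\mathbf r_i .$$

Let $\mathcal I=\{i:n_0<i\le n-n/\log n\}$. The sums we need have the form

$$\Xi=\sum_i\sum_{j=1}^dz_{ji}\,g_j(X_{ji}), \tag{2.1}$$

where $z_{ji}=0$ for $i\notin\mathcal I$, and on $\mathcal I$ the inputs are of one of two kinds:

(i) $z_{1i}=0$, and $z_{2i}=\cdots=z_{di}$ is a fixed coordinate of $\psi_i$;

(ii) $z_{2i}=\cdots=z_{di}=0$, and $z_{1i}$ equals $1/(h\log n)$ with probability $h\log n$ and zero otherwise, independently of everything else.

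For any function $u$ of $x_j$,

$$\langle u,g_j\rangle=E\{w_iu(X_{ji})(Y_i-c_\pi)\}-\sum_{j'\ne j}E\{w_iu(X_{ji})g_{j'}(X_{j'i})\}.$$

Hence, once the inputs have been summarized by functions $u$, we can exchange (2.1) for an observable sum and a new sum of the form (2.1). We make this exchange in $T$ layers of decreasing resolution. The summaries are produced by units that we call channels.

**Channels.** A channel for coordinate $j$ is specified by a partition of $[0,1]$ into $N$ equal cells, two spaces $\mathcal W\subset\mathcal V$ that are direct sums of their restrictions to the cells, a period length $L$, and a sampling fraction $\varrho$.

Let $\varphi_\ell$ be a Lebesgue-orthonormal basis of $\mathcal V$ on cell $\ell$, whose first entries span $\mathcal W$ there. Let $G_\ell=\langle\varphi_\ell,\varphi_\ell^T\rangle$. Let $R_\ell$ be $G_\ell^{-1}$ minus the inverse of its $\mathcal W$-block, padded with zeros. Then $R_\ell G_\ell R_\ell=R_\ell$, and

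$$\Delta f=\sum_\ell\varphi_\ell^TR_\ell\langle\varphi_\ell,f\rangle$$

is the difference of the $\pi$-orthogonal projections on $\mathcal V$ and $\mathcal W$.

The channel cuts the stream into periods of $L$ observations. Every period starts a cycle that lasts three periods.

1. Divide the cells into $\varrho N$ equal groups, and select one cell from each, uniformly and independently. For the selected cells, accumulate $y_\ell=L^{-1}\sum z_i\varphi_\ell(X_{ji})$ over this period, where $z_i$ is the channel's input.

2. Divide the next period into $4r+1$ equal parts, $r=\lceil\log n\rceil$, ignoring any remainder. Each part supplies an average $\widehat G_\ell$ of $w_i\varphi_\ell(X_{ji})\varphi_\ell(X_{ji})^T$. Estimate an inverse by $r$ iterations of $H\leftarrow I+(I-\widehat G_\ell)H$ from $H=0$, with a new part at each iteration. Doing this twice for $G_\ell$ and twice for its $\mathcal W$-block gives independent estimates $R'_\ell,R''_\ell$ of $R_\ell$. With the remaining part, set $\widehat R_\ell=R'_\ell\widehat G_\ell R''_\ell$.

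3. Throughout the third period, output the function $u=\varrho^{-1}\sum_{\ell\ \rm selected}\varphi_\ell^T\widehat R_\ell y_\ell$.

The output is zero during the first two periods. Only selected cells that receive a nonzero input are stored. If a cycle needs more than $S$ cells, the procedure stops and returns zero.

**Layers.** Let $\mathcal V_N$ consist of the piecewise polynomials of degree less than $\lceil\max(\beta,\gamma)\rceil$ on $N$ equal cells. For each coordinate, layer $t$ has the following channels.

- *Occupancy scheme*, used if $\mu_{\rm occ}\le\mu_{\rm sam}$. There is one channel, with $N=K_t$, $(\mathcal V,\mathcal W)=(\mathcal V_N,\{0\})$, $L=QN$, and $\varrho=1$.
- *Sampling scheme*, used otherwise. There is a channel with spaces $(\mathcal V_{2N},\mathcal V_N)$ for each power of two $1\le N<K_t$, and one with $N=1$ and spaces $(\mathcal V_1,\text{constants})$. They use $L=\lfloor\min(QN^{1+2\gamma}/h,\ n/Q)\rfloor$ and $\varrho=\min(1,S/N)$.

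Let $u^t_{ji}$ be the sum of the outputs at time $i$ of the channels for coordinate $j$ in layer $t$. Their inputs $z^t_{ji}$, and the estimator, are

$$z^1_{ji}=z_{ji},\qquad z^{t+1}_{ji}=-w_i\sum_{j'\ne j}u^t_{j'i}(X_{j'i}),\qquad \widehat\Xi=\sum_{t=1}^T\sum_{i,j}w_iu^t_{ji}(X_{ji})(Y_i-\widehat c).$$

All layers run simultaneously. Since $3T\max L\le n/\log n$, every cycle with a nonzero input ends by time $n$.

**Theorem 1.** *Suppose conditions A1–A4 hold. For either kind of input, $\widehat\Xi-\Xi=o_p(n\rho_n)$, uniformly over the class $\mathcal P$ that they define. The computation takes one pass, $n^\mu(\log n)^C$ bits, and $n(\log n)^C$ operations.*

### 2.1 REMARKS

1. The occupancy scheme saves memory because few observations fall in the kernel window. The sampling scheme saves it because the fine details of both $g_j$ and the design are small.

2. The product in Step 2 applies an estimated projection twice. The second application keeps the error of the first from being multiplied by the smooth part of $g_j$.

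## 3. ORACLE ESTIMATION WITH LIMITED MEMORY

Let $\widehat\Xi_\psi$ collect the estimates for the $\bar q+1$ inputs of kind (i), and let $\widehat\Xi_0$ be the estimate for kind (ii). With $\widehat\Sigma=\sum_{\mathcal I}\psi_i\mathbf r_i^T$ and $\mathbf e=(1,0,\dots,0)^T$, define

$$\widehat m_1(x_1)=\mathbf e^T\widehat\Sigma^{-1}\Big(\sum_{i\in\mathcal I}\psi_iY_i-\widehat\Xi_\psi\Big)-\widehat c-\widehat\Xi_0/|\mathcal I|. \tag{3.1}$$

The last term restores the centering in (1.1). The oracle uses the same kernel, degree, and bandwidth, and all $n$ observations.

**Theorem 2.** *Suppose conditions A1–A4 hold, so that in particular $\gamma>0$ and $\beta+\gamma>q/(2q+1)$. Then (3.1) is computed in one pass with $n^\mu(\log n)^C$ bits and $n(\log n)^C$ operations, and for every $\epsilon>0$,*

$$\sup_{P\in\mathcal P}P\Big[n^{q/(2q+1)}\big|\widehat m_1(x_1)-\widehat m_1^{\rm oracle}(x_1)\big|>\epsilon\Big]\longrightarrow0 .$$

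The exponent cannot be reduced, however much computing time is allowed.

**Theorem 3.** *Let $\mathcal P$ be the same class, and suppose $\mu>0$. There is a constant $C$ such that any one-pass estimators $\widetilde m_n$ with at most $n^\mu(\log n)^{-C}$ bits satisfy the following. For every large $n$, some $P\in\mathcal P$ has*

$$P\Big[n^{q/(2q+1)}|\widetilde m_n-m_1(x_1)|>\sqrt{\log n}\Big]>1/3. \tag{3.2}$$

*Moreover, there is a single $P\in\mathcal P$ for which (3.2) holds for infinitely many $n$.*

### 3.1 REMARKS

1. The exponent is zero exactly when $\beta+\gamma\ge q$, or when both $\beta\ge1/2$ and $\beta+(2q+1)\gamma\ge q$. After rescaling the support, the conditions of Kim, Linton, and Hengartner imply A2–A4 with $\beta=\gamma=1$ and some $\Lambda$. Polylogarithmic memory therefore suffices in their setting.

2. The nuisance bias depends on $\beta$ and $\gamma$ through their sum, but the memory does not. Table 1 illustrates the five regimes, and its first and last rows have the same sum.

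3. The theorem of Kim, Linton, and Hengartner is phrased as almost sure convergence of a probability conditional on the covariates. Ours is unconditional and uniform over $\mathcal P$. It gives convergence of that conditional probability in mean, and we do not claim the almost sure form.

*Table 1. Memory Exponents for $q=2$*

| $\beta$ | $\gamma$ | Active expression | $\mu$ |
|---|---|---|---|
| 1 | 1/5 | $0$ | 0 |
| 1 | 1/10 | $\kappa(1-2\gamma)-\theta$ | 1/11 |
| 1/4 | 1/2 | $\kappa(1-2\beta)$ | 4/15 |
| 3/10 | 3/10 | $2\kappa-1$ | 1/3 |
| 1/5 | 1 | $\kappa-\theta$ | 2/15 |

## 4. BOOTSTRAP CONFIDENCE INTERVALS

The wild bootstrap (see Härdle and Marron 1991) needs only a consistent fit to form residuals. Let $\overline m$ be the regressogram of the first $n_0$ observations on the $J^d$ cubes, and let $W_i=\mathbf e^T\widehat\Sigma^{-1}\psi_i$. With independent standard normal multipliers $\varepsilon_i^\dagger$, the statistic $\sum_{\mathcal I}W_i\{Y_i-\overline m(X_i)\}\varepsilon_i^\dagger$ is conditionally $N(0,\widehat v^2)$, where

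$$\widehat v^2=\mathbf e^T\widehat\Sigma^{-1}\Big[\sum_{i\in\mathcal I}\psi_i\psi_i^T\{Y_i-\overline m(X_i)\}^2\Big]\widehat\Sigma^{-1}\mathbf e .$$

The bootstrap distribution thus costs only polylogarithmic extra memory. We remove the leading bias by raising the polynomial degree, as in Calonico, Cattaneo, and Farrell (2018).

**Theorem 4.** *In addition to A1–A4, suppose that $\bar q=q$, that $m_1$ is $q$ times continuously differentiable, that ${\rm var}(Y|X)$ is bounded away from zero, and that $E(|Y|^{2+\epsilon}|X)$ is bounded for some $\epsilon>0$. Then $\widehat m_1(x_1)\pm z_{1-\alpha/2}\widehat v$ covers $m_1(x_1)$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile.*

## 5. CONCLUDING REMARKS

Throughout the range considered, the unknown components cost nothing in first-order accuracy. They cost a power of $n$ in memory exactly when $\mu>0$.

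The results concern one point, or finitely many, in a fixed dimension. The construction uses $n$, the smoothness indices, and $\Lambda$. Its logarithmic factors are large, and we make no claim about moderate samples. The lower bound uses binary responses, so it does not settle the subclass with Gaussian errors. We also leave open the use of several passes and the range $\beta+\gamma\le q/(2q+1)$.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

For $a>0$, let $\|f\|_{C^a}$ be the largest among the suprema of the absolute derivatives of $f$ of order at most $\lceil a\rceil-1$ and the Hölder constants, of exponent $a-\lceil a\rceil+1$, of the highest ones. Fix $d\ge2$, an integer $q\ge1$, $\Lambda\ge2$, $a_o>0$, and $x_1\in(0,1)$.

**A1.** The kernel $k$ is bounded and vanishes outside $[-1,1]$, and $\Sigma=\int k\,\mathbf r\mathbf r^T$ is nonsingular.

**A2.** Model (1.1) holds, and $|c|$, $\|m_1\|_{C^q}$, and $\|m_j\|_{C^\beta}$, $j\ge2$, are at most $\Lambda$, where $0<\beta\le q$.

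**A3.** The density satisfies $p\ge1/\Lambda$ and $\|p\|_{C^\gamma}\le\Lambda$, where $\gamma>0$ and $\beta+\gamma>q/(2q+1)$.

**A4.** The conditional variance satisfies ${\rm var}(Y|X)\le\Lambda$.

Condition A1 covers bounded probability densities on $[-1,1]$ and, when $\bar q=q-1$, bounded kernels of exact order $q$ on that interval. Below, $n$ is large, $C$ denotes constants independent of $n$, and $L^1$ and $L^2$ norms of functions refer to Lebesgue measure. An evaluation of $k$ counts as one operation.

**Preliminaries.** Before clipping, $\widehat p$ has bias $O(J^{-\min(\gamma,1)})$ and variance $O(J^d/n_0)$. With probability tending to one uniformly over $\mathcal P$, therefore,

$$\|\pi-1\|_\infty\le\eta:=CJ^{-\min(\gamma,1)},\qquad\text{where }\eta\lambda^s\le C/Q^2 .$$

In proving Theorems 1 and 2 we condition on initial observations for which this holds. All bounds are then uniform over $\mathcal P$.

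We have $\|G_\ell-I\|\le\eta$ and $|\varphi_\ell|^2\le CN$. Hence the $\pi$-orthogonal projection $P_N$ on $\mathcal V_N$, in any coordinate, is bounded in supremum norm. Call a function on $[0,1]$ *regular* if its $C^\gamma$ norm on each of the $J$ histogram intervals is at most $C$. For regular $Z$ and any power of two $N$, Taylor's theorem and orthogonality give

$$\|(I-P_N)g_j\|_\infty\le CN^{-\beta},\quad \|(I-P_N)Z\|_\infty\le C(J/N)^\gamma,\quad |\langle Z,(I-P_N)g_j\rangle|\le CJ^\gamma N^{-s}. \tag{A.1}$$

Let $\pi_j,\pi_{jj'}$ be the marginals of $\pi$. The function $o_{jj'}=\pi_{jj'}/(\pi_j\pi_{j'})$ is regular in each argument and lies within $C\eta$ of one. For a tuple $f=(f_1,\dots,f_d)$, define

$$(Of)_j(x_j)=\sum_{j'\ne j}\langle o_{jj'}(x_j,\cdot),f_{j'}\rangle .$$

Then $\langle u,(Of)_j\rangle=\sum_{j'\ne j}\langle u,f_{j'}\rangle$ for functions $u$ of $x_j$. Call $f$ *centered* if every $\langle f_j,1\rangle=0$. Both $O$ and $P_N$ preserve centering, and $\|Of\|_\infty\le C\eta\|f\|_\infty$ for centered $f$.

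**Lemma 1.** *Let $f^{T+1}=0$, $F^t=g+O(g-f^{t+1})$, and $f^t=P_{K_t}F^t$. These tuples are centered and uniformly bounded, and $\|(I-P_N)F^t\|_\infty\le CN^{-\beta}$ for $N\le K_t$. Also, $\|g-f^1\|_\infty\le CK^{-\beta}$, and $|\langle Z,g_j-f^1_j\rangle|\le C\rho_n/Q$ for regular $Z$.*

**Proof:** The errors $e^t=g-f^t$ satisfy $e^t=(I-P_{K_t})g-P_{K_t}Oe^{t+1}$. By (A.1),

$$\|e^t\|_\infty\le CK_t^{-\beta}+C\eta\|e^{t+1}\|_\infty,\qquad \|Oe^t\|_\infty\le CJ^\gamma K_t^{-s}+C\eta\|Oe^{t+1}\|_\infty .$$

Since $\eta\lambda^s\to0$, backward induction gives $\|e^t\|_\infty\le CK_t^{-\beta}$ and $\|Oe^t\|_\infty\le CJ^\gamma K_t^{-s}$. Thus $\|F^t-g\|_\infty\le C\eta\|e^{t+1}\|_\infty\le CK_t^{-\beta}$, which proves the claims about $F^t$. Finally,

$$|\langle Z,e^1_j\rangle|\le CJ^\gamma K^{-s}+C\|Oe^2\|_\infty\le CJ^\gamma(\lambda/K)^s\le C\rho_n/Q. \qquad\square$$

For $t\ge1$ put $a_t^2=\max_{i,j}E\|u^t_{ji}\|_1^2$ and $b_t^2=\max_{i,j}E\|u^t_{ji}\|_2^2$. Set $a_0=1/\eta$ and $b_0=h^{-1/2}$, so that always $a_t\le b_t$. For now we ignore rounding and the stopping rule.

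**Lemma 2.** *For a channel in layer $t$, write $a=a_{t-1}$, $b=b_{t-1}$, and $\xi^2=N\log n/L$. Let $\delta=\min\{\eta,(J/N)^\gamma\}$ in the sampling scheme and $\delta=1$ in the occupancy scheme. Put $A^2=\delta^2a^2+\xi^2b^2$ and $B^2=a^2+\xi^2b^2$. The output $u_i$ at any time satisfies*

$$E\|u_i\|_2^2\le CA^2/\varrho,\qquad E\|u_i\|_1^2\le CA^2 .$$

*In the occupancy scheme also $E\|u_i\|_1^2\le C(a^2+b^2/L)$. For nonrandom $F$ with $\|F\|_\infty\le C$, the error $\mathcal E=\sum_i\{\langle u_i,F\rangle-z_i\Delta F(X_{ji})\}$ satisfies*

$$E\mathcal E^2\le\frac{Cn}{\varrho}\Big\{\big(A^2+\|\Delta F\|_\infty^2B^2\big)\log n+1(\varrho<1)\frac LN\|\Delta F\|_\infty^2A^2\Big\}. \tag{A.2}$$

**Proof:** *1. Inputs.* Outputs at time $i$ depend only on earlier observations and the random selections. Given these, $z_if(X_{ji})$ has mean $\langle Z_i,f\rangle$. Here $Z_i$ is regular if $t=1$, and $Z_i=-(Ou_i^{t-1})_j$ otherwise. In the sampling scheme $\Delta$ annihilates constants. The properties of $o_{jj'}$ and (A.1) therefore give

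$$Ez_i^2\le Cb^2,\qquad E\|Z_i\|_\infty^2\le Ca^2,\qquad E\|\Delta Z_i\|_\infty^2\le C\delta^2a^2 .$$

Each $y_\ell$ is the period average of $\langle\varphi_\ell,Z_i\rangle$ plus a martingale term. The second moments of the martingale terms sum to at most $CNb^2/L$. Consequently,

$$E\sum_\ell|y_\ell|^2\le CB^2,\qquad E\sum_\ell|R_\ell y_\ell|^2\le CA^2. \tag{A.3}$$

Since $L\ge QN$, we have $\xi\to0$ and $\xi^2B^2\le2A^2$.

*2. Gram matrices.* The cells are disjoint, so for nonrandom vectors $f_\ell,y_\ell$,

$${\rm var}\sum_\ell f_\ell^T\widehat G_\ell y_\ell\le C\xi^2\sum_\ell|f_\ell|^2|y_\ell|^2. \tag{A.4}$$

In particular $E|(\widehat G_\ell-G_\ell)y|^2\le C\xi^2|y|^2$. By induction, the iterates $H_\nu$ of Step 2 satisfy $E|H_\nu y|^2\le4|y|^2$. Omitting $\ell$, we also have

$$H_r-EH_r=-\sum_{\nu\le r}(I-G)^{r-\nu}(\widehat G^{(\nu)}-G)H_{\nu-1},\qquad EH_r=\{I-(I-G)^r\}G^{-1}.$$

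The summands are martingale differences, and $\eta^r\le n^{-20}$. Thus $R'_\ell$ and $R''_\ell$ satisfy (A.4) too, and have mean $R_\ell+O(n^{-20})$.

Now condition successively on the three independent factors of $\widehat R_\ell$. This gives $E\widehat R_\ell=R_\ell+O(n^{-20})$ and

$$E|\widehat R_\ell y_\ell|^2\le C(|R_\ell y_\ell|^2+\xi^2|y_\ell|^2), \tag{A.5}$$

$${\rm var}\sum_\ell f_\ell^T\widehat R_\ell y_\ell\le C\xi^2\sum_\ell\big\{|f_\ell|^2(|R_\ell y_\ell|^2+\xi^2|y_\ell|^2)+|R_\ell f_\ell|^2|y_\ell|^2\big\}. \tag{A.6}$$

The first term in (A.6) comes from $R'_\ell$ and $\widehat G_\ell$, and the second from $R''_\ell$.

*3. Outputs.* Within a cycle, the vectors $y_\ell$, the matrices $\widehat R_\ell$, and the selection are three independent objects. So (A.3) and (A.5) give the $L^2$ bound. The support of the output has measure at most $\varrho$, so Cauchy–Schwarz gives the first $L^1$ bound.

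If $\varrho=1$, then $\|u\|_1\le N^{-1/2}\sum_\ell|\widehat R_\ell y_\ell|$. Minkowski's inequality bounds its second moment by $CE(L^{-1}\sum|z_i|)^2$, with the sum taken over the input period. Separating conditional means from martingale differences bounds this by $C(a^2+b^2/L)$.

*4. The error.* Put $f_\ell=\langle\varphi_\ell,F\rangle$. Then $|f_\ell|^2\le C/N$ and $|R_\ell f_\ell|^2\le\|\Delta F\|_\infty^2/N$. One cycle contributes to $\mathcal E$ the amount

$$\frac L\varrho\sum_{\rm selected}f_\ell^T(\widehat R_\ell-R_\ell)y_\ell+L\Big(\frac1\varrho\sum_{\rm selected}-\sum_{\rm all}\Big)f_\ell^TR_\ell y_\ell .$$

Apart from the $O(n^{-20})$ bias of $\widehat R_\ell$, whose effect is absorbed in (A.2), the first terms are martingale differences across the at most $n/L$ cycles. By (A.3) and (A.6), they give the first part of (A.2).

The second terms vanish if $\varrho=1$. Otherwise they are independent and centered given the inputs, each with variance at most $L^2\varrho^{-1}\sum_\ell(f_\ell^TR_\ell y_\ell)^2$. The identity $f^TRy=(Rf)^TG(Ry)$ and (A.3) give the second part. $\square$

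**Proof of Theorem 1:** *1. Decomposition.* Write $\Xi^t(f)=\sum_{i,j}z^t_{ji}f_j(X_{ji})$. Let $U^t$ be the contribution of layer $t$ to $\widehat\Xi$, with $c_\pi$ in place of $\widehat c$. Then

$$U^t+\Xi^{t+1}(f^{t+1})=\sum_{i,j}w_iu^t_{ji}(X_{ji})\Big\{Y_i-c_\pi-\sum_{j'\ne j}f^{t+1}_{j'}(X_{j'i})\Big\}.$$

The $(i,j)$ term has conditional mean $\langle u^t_{ji},F^t_j\rangle$. On centered functions, the operators $\Delta$ for one coordinate of layer $t$ add up to $P_{K_t}$. The right side therefore equals $\Xi^t(f^t)+\mathcal E^t+\mathcal M^t$. Here $\mathcal E^t$ sums the channel errors for $F^t$, and $\mathcal M^t$ is a martingale with second moment at most $Cnb_t^2$. Summing over $t$ gives

$$\sum_tU^t-\Xi=-\Xi^1(g-f^1)+\sum_t(\mathcal E^t+\mathcal M^t).$$

Note that $n\rho_n\asymp(n/h)^{1/2}$. By Lemma 1, $\Xi^1(g-f^1)$ has mean $O(n\rho_n/Q)$ and variance $O(K^{-2\beta}n/h)$. Replacing $c_\pi$ by $\widehat c$ adds $O_p(n^{1/2}\sum_tb_t)$. It remains to show that

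$$\sum_{t=1}^Tb_t=o(h^{-1/2}),\qquad \sum_{t=1}^T\{E(\mathcal E^t)^2\}^{1/2}=o\{(n/h)^{1/2}\}. \tag{A.7}$$

*2. The sampling scheme.* If $s\le1/2$, then $\mu_{\rm sam}\ge\{\kappa(2-2s)-\theta\}_+\ge\mu_{\rm occ}$. Hence $s>1/2$ here, and $K/(nh)$ tends to zero at a polynomial rate. It follows that

$$\xi^2\le2\log n\,(hN^{-2\gamma}/Q+QN/n)\le Ch\log n/Q .$$

Suppose $a_{t-1}^2+hb_{t-1}^2\le2\eta^{-2}$, as is true for $t=1$. Then $A^2\le C\eta^{-2}\log n/Q$ and $B^2\le C\eta^{-2}$. Lemma 1 gives $\|\Delta F^t_j\|_\infty\le CN^{-\beta}$. Using $1/\varrho\le1+N/S$ and $hL\delta^2\le QJ^{2\gamma}N$, we find that each of

$$hA^2/\varrho,\qquad hN^{-2\beta}B^2/\varrho,\qquad 1(\varrho<1)\,hLN^{-1-2\beta}A^2/\varrho$$

is at most

$$(\log n)^C\big\{h+(N^{1-2\beta}+hN^{1-2\gamma}+N^2/n)/S\big\}, \tag{A.8}$$

where $C$ does not depend on $C_0$.

Since $2\kappa-1=\kappa(1-2\beta)+\kappa(1-2\gamma)-\theta$, the three powers of $N$ in (A.8) are at most $n^{\mu_{\rm sam}}$ up to logarithms. So (A.8) is at most $\log^{-8}n$ when $C_0$ is large. Summing over the $O(\log n)$ channels gives $a_t^2\le\eta^{-2}$ and $hb_t^2\le C\log^{-6}n$, which continues the induction. By (A.2), each of the $O(\log^2n)$ channel errors has second moment at most $C(n/h)\log^{-7}n$. This proves (A.7). No cycle selects more than $S$ cells.

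*3. The occupancy scheme.* Put $\Omega_t=b_t^2+K_t^{\theta/2}a_t^2$, so that $\Omega_0\le2/h$. We have $\lambda^{\theta/2}=Q$, $L=QK_t$, and $\xi^2=\log n/Q$. Lemma 2 therefore gives

$$\Omega_t+A^2+B^2\le C(\log n/Q)\,\Omega_{t-1}.$$

Thus $b_t^2$, $A^2$, and $B^2$ are at most $Ch^{-1}\log^{-5}n$ in every layer, and (A.7) follows from (A.2).

We next check the stopping rule. An input to layer 1 is nonzero with probability at most $Ch\log n$. An input to layer $t+1$ can be nonzero only if the observation falls in a cell stored for a current output of layer $t$. Until the procedure stops, this has conditional probability at most $CS/K_t$.

The number of such inputs in a period is therefore dominated by a binomial variable with mean $CQKh\log n$ or $CQS/\lambda$. For large $C_0$ we have $S\ge Q^2(1+Kh)$, so both means are $o(S)$. Each cycle overflows with probability at most $2^{-S}$, and a union bound makes stopping negligible.

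*4. Resources.* There are $O(\log^2n)$ channels, each holding $O(S)$ numbers, and the histogram has polylogarithmic size. With probability $1-O(1/n)$, all $|Y_i|\le n$. Since $\|\widehat G_\ell\|\le Cn$, each layer multiplies magnitudes and rounding errors by at most $\exp(C\log^2n)$. Fixed-point numbers with $O(\log^4n)$ bits thus reproduce $\widehat\Xi$ to within $1/n$. Each channel makes a bounded number of table searches per observation and $O(N\log n)=O(L)$ further updates per period. $\square$

**Proof of Theorem 2:** We have $g_1=m_1+Eg_1(X_1)$, and local polynomials reproduce constants. The oracle estimator computed from $\mathcal I$ alone therefore equals

$$\mathbf e^T\widehat\Sigma^{-1}\Big(\sum_{\mathcal I}\psi_iY_i-\Xi_\psi\Big)-c_\pi-Eg_1(X_1).$$

Now $\widehat\Sigma/n=p_1(x_1)\Sigma+o_p(1)$, where $p_1$ is the density of $X_1$. Also $\widehat c-c_\pi=O_p(n^{-1/2})$ and $\Xi_0/|\mathcal I|-Eg_1(X_1)=O_p\{(nh\log n)^{-1/2}\}$. By Theorem 1, (3.1) is within $o_p(\rho_n)$ of this restricted oracle.

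Put $\varepsilon_i=Y_i-m(X_i)$. The error of either oracle is the first entry of $\{p_1(x_1)\Sigma+o_p(1)\}^{-1}n^{-1}\sum\psi_i(\varepsilon_i+{\rm rem}_i)$. The sum runs over its index set, and the Taylor remainder ${\rm rem}_i$ is $O(h^q)$ in the window. Both normalized sums are $O_p(\rho_n)$. They differ by $o(n)$ terms, and hence by $o_p(\rho_n)$. $\square$

The lower bound needs two lemmas, in which auxiliary symbols are assigned afresh. The first is standard. Bounds like part (a) were applied to the Fisher information of messages by Barnes, Han, and Özgür (2020).

**Lemma 3.** *Let $U$ have independent centered coordinates, and let $M\ge1$.*

*(a) If $D$ takes at most $2^M$ values, then $E|E(U|D)|^2\le8M\,E\max_\ell U_\ell^2$.*

*(b) Suppose all $|U_\ell|\le W$. If $\Gamma_1,\dots,\Gamma_{2^M}$ are positive semidefinite, with norm at most $H$ and trace at most $8MH$, then $E\max_aU^T\Gamma_aU\le20MHW^2$.*

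**Proof:** (a) Subtracting an independent copy from $U$ gives a vector $V$ with $E(V|D)=E(U|D)$. Condition on all $|V_\ell|$, and let $W$ be their maximum. The signs of $V$ are fair and independent, so $Ee^{y^TV}\le e^{W^2|y|^2/2}$. Jensen's inequality, optimized over $y$, gives $|E(V|D=a)|^2\le2W^2\log\{1/P(D=a)\}$. Now average, using that the entropy of $D$ is at most $M\log2$.

(b) Let $t=1/(4HW^2)$ and let $G$ be standard normal. Write $e^{tU^T\Gamma U}=E_G\exp(\sqrt{2t}\,G^T\Gamma^{1/2}U)$. Hoeffding's lemma gives $Ee^{tU^T\Gamma U}\le\det(I-2tW^2\Gamma)^{-1/2}\le e^{4M}$. Sum over the $2^M$ matrices and apply Jensen's inequality. $\square$

**Lemma 4.** *Let a space with probability $P_\circ$ be divided into at most $K\le n$ cells, and let $\ell(z)$ be the cell of $z$. Let $b=(b_\ell)$ be independent fair signs. Given $b$, let $Z_1,\dots,Z_n$ be independent with $P_\circ$-density $f_b=\bar f+b_{\ell(\cdot)}\alpha\in[1/4,4]$. Let $\zeta$ integrate to zero on each cell. Suppose that $|\alpha|\le\iota\le C/\log n$ and $|\zeta|\le\iota'$, and that on each cell*

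$$\int\alpha^2dP_\circ\le v/K,\qquad\int\zeta^2dP_\circ\le v'/K,\qquad\text{where }0<v\le1/\log n .$$

*Put $V=\sum_ib_{\ell(Z_i)}\zeta(Z_i)/f_b(Z_i)$. The final state of any deterministic one-pass procedure with $M\ge1$ bits satisfies*

$$E\{E(V|D_n)\}^2\le CM\frac nK\log^4n\,\big\{v'\min(1,nv/K)+\iota^2v'+\iota'^2v\big\}.$$

**Proof:** Let $L$ be the largest power of two not exceeding $\min\{2n,K/(v\log n)\}$. Pad the stream to a multiple of $L$ with observations that leave the state unchanged. This at most doubles its length and does not alter $E(V|D_n)$.

*1. Marks and weights.* Mark observation $i$ with probability $1/\{8f_b(Z_i)\}$. Marked observations have law $P_\circ$, whatever $b$ is. Unmarked ones have subdensity $(\bar f-1/8)(1+b_\ell\alpha')$, where $\alpha'=\alpha/(\bar f-1/8)$. Because every $f_b$ is a density, $\alpha$ integrates to zero on each cell.

For a time interval $I$, define

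$$T_I(\ell)=\sum_{\rm marked}\zeta(Z_i),\qquad w_I^\pm(\ell)=\prod_{\rm unmarked}\{1\pm\alpha'(Z_i)\}^{-1},$$

over the observations of $I$ in cell $\ell$. Let $w_I(\ell)$ be the version with sign $b_\ell$, and put $\chi_I(\ell)=T_I(\ell)w_I(\ell)$. The variable $V'=\sum_ib^T\chi_{\{i\}}$ satisfies $E(V|D_n)=8E(V'|D_n)$.

Given $b$ and the cells and marks of the observations, each of the vectors $\chi_I$ and $w_I-1$ has independent centered coordinates. Their covariance matrices given $b$ are therefore diagonal. For $|I|\le L$, independence over time gives

$${\rm var}\{\chi_I(\ell)|b\}\le Cv'|I|/K,\qquad {\rm var}\{w_I(\ell)|b\}\le Cv|I|/K. \tag{A.9}$$

Given $b$, $\log w_I^\pm(\ell)$ is a sum of $|I|$ independent terms. Each is bounded by $C\iota$ and has mean and second moment $O(v/K)$. Hence $E\{w_I^\pm(\ell)\}^{4\log n}\le n^C$, so $W_I=\max_{\ell,\pm}w_I^\pm(\ell)$ satisfies $EW_I^4\le C$. Bernstein's inequality, Cauchy–Schwarz, and $|w-1|\le(1+w)|\log w|$ now yield

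$$\begin{aligned}E\max_\ell\{w_I(\ell)-1\}^2&\le C\log^2n\,(v|I|/K+\iota^2),\\ EW_I^2\max_\ell T_I(\ell)^2&\le C\log^2n\,(v'|I|/K+\iota'^2).\end{aligned} \tag{A.10}$$

*2. A dyadic expansion.* For adjacent intervals, with products taken coordinatewise,

$$\chi_{I\cup I'}=\chi_I+\chi_{I'}+\chi_I(w_{I'}-1)+(w_I-1)\chi_{I'} .$$

Thus $V'$ equals $V^*=\sum_{|I|=L}b^T\chi_I$ minus $O(\log n)$ cross sums. A cross sum has the form $\sum b^T(U_IU'_{I'})$. It runs over the left and right halves $I,I'$ of the dyadic intervals of one length $2l\le L$, and $(U,U')$ is either $(\chi,w-1)$ or $(w-1,\chi)$.

*3. The cross sums.* Given $b$ and the states at the two ends of an interval, the observations and marks inside it are independent of those outside. Condition on $b$, the states at the ends of all left halves, and all observations and marks in right halves. This determines $D_n$, and it replaces $U_I$ by $\bar U_I=E(U_I|b,D_{\rm in},D_{\rm out})$, where $D_{\rm in},D_{\rm out}$ are the states at the ends of $I$.

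Apply Lemma 3(a) conditionally on $b$, $D_{\rm in}$, and the cells and marks in $I$. It gives $E|\bar U_I|^2\le8M\,E\max_\ell U_I(\ell)^2$. The terms $b^T(\bar U_IU'_{I'})$ are martingale differences, and there are at most $n/l$ of them. By (A.9) and (A.10), their sum has second moment at most $CM(n/K)\Theta\log^2n$, where

$$\Theta=vv'L/K+\iota^2v'+\iota'^2v .$$

*4. The term $V^*$.* For a block $I$ of length $L$, let $\mathcal A_I$ consist of the cells and marks of its observations and the values of the unmarked ones. Given $\mathcal A_I$, the signs are independent, and $b_\ell=\pm1$ with probabilities proportional to $1/w_I^\pm(\ell)$. The variables $U_\ell=b_\ell w_I(\ell)$ are therefore conditionally independent, centered, and bounded by $W_I$. Also $b^T\chi_I=U^TT_I$.

If $L\ge n$, there is one block. The values of the marked observations carry no information on $b$, so $E(V^*|D_n)=0$.

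If $L<n$, then $L>K/(2v\log n)$. Condition on $b$, all $\mathcal A_I$, and the states at the ends of all blocks. This replaces $T_I$ by $\bar T_I=E(T_I|\mathcal A_I,D_{\rm in},D_{\rm out})$. Given $b$, the earlier blocks, and $\mathcal A_I$, the vector $\bar T_I$ is centered. Its covariance matrix $\Gamma_{D_{\rm in}}$ depends only on $\mathcal A_I$ and $D_{\rm in}$.

Put $H=E\{\max_\ell T_I(\ell)^2|\mathcal A_I\}$. For every possible entering state $a$, the matrix $\Gamma_a$ has norm at most $H$, and by Lemma 3(a) its trace is at most $8MH$. Lemma 3(b), applied given $\mathcal A_I$, shows that

$$E(U^T\bar T_I)^2\le E\max_aU^T\Gamma_aU\le20M\,E(HW_I^2).$$

The block terms are martingale differences. By (A.10) and the lower bound on $L$, their sum has second moment at most

$$CM(n/L)(v'L/K+\iota'^2)\log^2n\le CM(n/K)\Theta\log^3n .$$

Finally, combine the $O(\log n)$ sums by the triangle inequality, and use $vL/K\le2\min(1,nv/K)$. $\square$

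**Proof of Theorem 3:** *1. Perturbations.* Write $x_1^\circ$ for the point of estimation. Let $\mathcal B_0$ consist of the polynomial triples $(p_0,f_1,f_2)$ in which $p_0$ is a density and

$$\|p_0-1\|_{C^\gamma}<1/4,\qquad\|f_1\|_{C^q}<1/8,\qquad\|f_2\|_{C^\beta}<1/8 .$$

Let $\mathcal B$ be the closure of $\mathcal B_0$ in supremum norm. It contains every infinitely differentiable triple with the same properties, since polynomials approximate such functions together with any fixed number of derivatives. Each triple in $\mathcal B$ defines a law in $\mathcal P$, under which $Y=\pm1$ has conditional mean $m_0=f_1(x_1)+f_2(x_2)$.

Fix a triple in $\mathcal B_0$. Multiplicative constants may now depend on it, but powers of logarithms will not. Take an integer $K\asymp n^\kappa(\log n)^{-3/s}$, and put

$$\tau_0=K^{-\beta}/\log n,\qquad\delta_0=K^{-\gamma}/\log n,\qquad\omega=K^{-s/q}.$$

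Then $\tau_0\delta_0\asymp\rho_n\log n$. Since $\mu>0$ implies $\kappa>\theta$, we also have $K\omega\ge1$.

Choose a smooth $\phi_0$, supported in $[-1,1]$, with $\phi_0(0)=1$ and orthogonal to polynomials of degree at most $\deg p_0+\deg f_1$. Put $\phi=\phi_0\{(x_1-x_1^\circ)/\omega\}$. Choose a smooth $\upsilon$, supported in $[-1,1]$, with $\sum_\ell\upsilon(t-\ell)^2=1$. For independent fair signs $b_\ell$, put $g=\sum_{\ell=0}^Kb_\ell\upsilon(Kx_2-\ell)$. For $0\le\tau\le\tau_0$ and $0\le\delta\le\delta_0$, consider

$$p=p_0(1+\delta\phi g),\qquad m=m_0+\tau g-\tau\delta\phi .$$

The moment conditions make $p$ a density and give $\int f_1p=\int f_1p_0$. The three perturbations have Hölder norms $O(1/\log n)$. Hence these laws belong to $\mathcal B$ and tend uniformly to the fixed triple. If $\vartheta_0$ is the value of the target at that triple, then uniformly in $b$,

$$m_1(x_1^\circ)=\vartheta_0-\tau\delta\{1+O(\omega)\}. \tag{A.11}$$

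Let $P_\circ$ be the product of the law $p_0$ and a fair sign. An observation has $P_\circ$-density

$$f=1+ym_0+g\{\delta\phi(1+ym_0)+y\tau(1-\delta^2\phi^2)\}+(g^2-1)\,y\tau\delta\phi. \tag{A.12}$$

*2. Two close mixtures.* Define a path indexed by $u\in[0,1]$. If $\tau_0^2\le\omega\delta_0^2$, take $(\tau,\delta)=(u\tau_0,\delta_0)$. Otherwise take $(\tau,\delta)=(\tau_0,u\delta_0)$. Fix the estimator's random numbers, and average over $b$. For any event, the derivative in $u$ of the probability that $D_n$ lies in it is at most $E|E\{\sum_i(\partial_uf/f)(Z_i)|D_n\}|$ in absolute value.

On $\ell\le Kx_2\le\ell+1$, the function $g$ is linear in $(b_\ell,b_{\ell+1})$, and $g^2-1$ is a multiple of $b_\ell b_{\ell+1}$. So $\partial_uf$ splits into two parts, one for each parity of $\ell$, with the product assigned to the even part. For either part, condition on the signs of the other parity. On the cell $\{|Kx_2-\ell|<1\}$, that part has the form $b_\ell\zeta$, and $f$ has the form $\bar f+b_\ell\alpha$.

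By (A.12), $|\alpha|\le C(\tau_0+\delta_0|\phi|)$. On the first path $|\zeta|\le C\tau_0$, and on the second $|\zeta|\le C\delta_0|\phi|$. Every term of $\zeta$ is either odd in $y$ or is $\phi$ times a function of $x_2$, so $\zeta$ integrates to zero on each cell. Lemma 4 therefore applies, and on both paths

$$v\asymp\max(\tau_0^2,\omega\delta_0^2),\qquad v'\asymp\min(\tau_0^2,\omega\delta_0^2),\qquad\iota^2v'+\iota'^2v\le C\tau_0^2\delta_0^2 .$$

Integrating over $u$, the squared total variation distance between the laws of $D_n$ at the two ends is at most

$$CM\log^4n\left\{\min\Big(\frac{n\omega\delta_0^2}K,\ \frac{n\tau_0^2}K,\ \frac{n^2\omega\tau_0^2\delta_0^2}{K^2}\Big)+\frac{n\tau_0^2\delta_0^2}K\right\}.$$

Put $\mu_1=\kappa(1-2\beta)$ and $\mu_2=\kappa(1-2\gamma)-\theta$. Up to logarithms, the four fractions are $n^{-\mu_1}$, $n^{-\mu_2}$, $n^{-\mu_1-\mu_2}$, and $n^{-(\kappa-\theta)}$. Since $\mu>0$, we have $\max(\mu_1,\mu_2,\mu_1+\mu_2)=\mu_{\rm sam}$ and $\kappa-\theta=\mu_{\rm occ}$. The bound is thus $O\{Mn^{-\mu}(\log n)^{C'}\}$. It tends to zero if the constant in the theorem exceeds $C'$, uniformly in the estimator's random numbers.

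Every test between the two mixtures consequently has error probabilities summing to at least $1-o(1)$. Apply this to the test that compares $\widetilde m_n$ with $\vartheta_0-\tau_0\delta_0/2$. By (A.11), under one of the perturbed laws the estimation error exceeds $\tau_0\delta_0/3$ with probability at least $1/2-o(1)$. This proves (3.2).

*3. A single law.* Let $\mathcal F_N$ consist of the members of $\mathcal B$ for which (3.2) fails for all $n\ge N$. For fixed $n$, the law of the sample is continuous on $\mathcal B$ in total variation, and the target is continuous. The probability in (3.2) is therefore lower semicontinuous, and $\mathcal F_N$ is closed.

By Steps 1 and 2, every point of the dense set $\mathcal B_0$ is a limit of points outside $\mathcal F_N$. Hence $\mathcal F_N$ has empty interior. Since $\mathcal B$ is complete, Baire's theorem supplies a law outside every $\mathcal F_N$. $\square$

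**Proof of Theorem 4:** With $\bar q=q$, the Taylor remainder is $o(h^q)$. The proof of Theorem 2 then gives

$$\widehat m_1(x_1)-m_1(x_1)=\sum_{\mathcal I}W_i\varepsilon_i+o_p(\rho_n).$$

There are $O_p(nh)$ nonzero weights. They sum to one, and their largest absolute value is $O_p\{(nh)^{-1}\}$. Thus $v_n^2=\sum W_i^2\,{\rm var}(Y_i|X_i)$ has exact order $\rho_n^2$ in probability.

Conditionally on the covariates, Lyapunov's theorem gives $\sum W_i\varepsilon_i/v_n\to N(0,1)$, and the weak law for uniformly integrable arrays gives $\sum W_i^2\varepsilon_i^2/v_n^2\to1$. Chebyshev's inequality and a union bound over the $J^d$ cubes give $\|\overline m-m\|_\infty=o_p(1)$. The triangle inequality now shows that $\widehat v/v_n\to1$ in probability, and the result follows. $\square$
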